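\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Gap}{\mathbf{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bW}{\mathbf W}

\title{Sampling Piecewise Log-Concave Densities from Their Barycenters:\\ Complexity and Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small-World samplers were designed for densities on $\rr^d$ that are log-concave on each of $m$ pieces, and their guarantees deteriorate exponentially with $d$. We ask whether knowing where the modes are removes this curse of dimensionality. Suppose that the pieces are convex but unknown, that the log density is $\alpha$-Lipschitz on all of $\rr^d$, and that the modes have root mean square radius at most $M$. Given the barycenters of the pieces of non-negligible weight, to within $1/\alpha$, we sample to total variation error $\varepsilon$ and estimate the normalizing constant with $(d+m+\alpha M)^{O(m)}\varepsilon^{-O(1)}$ density evaluations and operations. This is polynomial for each fixed $m$. Nothing is assumed about the separation of the modes or about their weights at other temperatures. When no piece is negligible, we obtain a Small-World sampler whose component chain has a spectral gap independent of dimension and size. For this problem the exponent must grow linearly with $m$. Moreover, barycenters cannot be replaced by maximizers: given only the maximizers, two pieces already require $e^{\Omega(d)}$ evaluations.
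\end{abstract}

\section{Introduction}

A sampler for a multi-modal density has to find the modes, and it has to visit them with the right frequencies. The STEEP sampler of Guan and Stephens \cite{GS} gives these tasks to different chains. A heated exploring chain records where the modes are, and a sampling chain turns this record into the long-range proposals of a Small-World sampler \cite{GK}. Their target is piecewise log-concave, and their analysis holds the dimension $d$ fixed. With two chains and temperature $t$, their bounds on the between-mode spectral gap of the sampling chain are exponentially small in $d\log t$. A ladder of temperatures spreads this loss over several chains. However, tempering can be exponentially slow when narrow and wide modes coexist \cite{WSH}, also when past samples are reused \cite{SW}.

This leaves open whether the second task can be done in polynomial time once the locations of the modes are known. In high dimension the center of a mode is far from its typical points and says little about its shape or mass. A chain that expands outwards from the center may cross into another piece without any sign of having done so, and may never come back.

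We answer the question for log-Lipschitz targets with convex pieces. If the location of a mode means its barycenter, as it does in \cite{GS}, the cost is polynomial, with a degree proportional to the number of pieces. If it means the maximizer, every algorithm needs exponentially many evaluations in the worst case.

The algorithm runs many Langevin particles whose average is pinned at the barycenter. If they meet negative curvature, we recover the normal of an interface and remove that direction. If they do not, we show that a polynomial fraction of them lies in the desired mode, even though the interfaces remain unseen.

\subsection{Piecewise log-concave distributions}

Let $F=e^{-f}$, $Z=\int_{\rr^d}F<\infty$ and $\pi=F/Z$. The same symbol denotes a measure and its density. Our assumptions are the following.
\begin{enumerate}
\item[A1] $\rr^d$ is the union of closed convex sets $A_1,\dots,A_m$ with nonempty, disjoint interiors, and $f$ is convex on each $A_i$.
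\item[A2] $|f(x)-f(x')|\le\alpha|x-x'|$ for all $x,x'\in\rr^d$.
\end{enumerate}
Let $w_i=\pi(A_i)$, let $\pi_i$ be $\pi$ conditioned on $A_i$, and let $\beta_i$ be the mean of $\pi_i$. Given $\varepsilon\in(0,1/2]$, a piece is \emph{heavy} if $w_i\ge w:=\varepsilon/(4m)$.
\begin{enumerate}
\item[A3] Every heavy piece satisfies $\int|x-\beta_i|^2\,\pi_i(dx)\le M^2$.
\end{enumerate}
The model of \cite{GS} imposes the Lipschitz condition on each piece separately. Assumption A2 is stronger, since it also excludes jumps across interfaces.

An algorithm knows $d,m,\alpha,M,\varepsilon$ and can evaluate $f$. It does not know the partition. Its \emph{cost} counts evaluations, operations on real numbers, and uniform or Gaussian draws. Constants $C,c$ and those in $O(\cdot)$ are universal. We fix the integer
\[
D=\lceil C_0(d+m+\alpha M)\rceil ,
\]
where $C_0$ is a sufficiently large universal constant. In the algorithms and their analysis we rescale so that $\alpha=1$.

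It is convenient to extend each mode beyond its piece. The function $f_i(x)=\inf_{a\in A_i}\{f(a)+|x-a|\}$ is convex and $1$-Lipschitz, and $f\le f_i\le f+2\dist(\cdot,A_i)$. Let $g_i$ be the probability density proportional to $e^{-f_i}$. Since $w_iZ\le\int e^{-f_i}\le Z$,
\begin{equation}\label{eq:g}
e^{-2\dist(x,A_i)}\pi(x)\le g_i(x)\le\pi(x)/w_i .
\end{equation}

\subsection{Spectral gap}

For a reversible kernel $S$, $\Gap(S)$ is one minus its $L^2$ norm on functions of mean zero. If $S$ is $\pi$-reversible, its \emph{component chain} on $\{1,\dots,m\}$ is given by
\[
S_c(i,j)=\frac1{2w_i}\int_{A_i}S(x,A_j)\,\pi(dx),\qquad i\ne j .
\]
The state decomposition theorem \cite{MR,GK} bounds $\Gap(S)$ below by $\frac12\Gap(S_c)$ times the smallest gap of $S$ restricted to a piece. Thus $\Gap(S_c)$ measures the difficulty caused by multi-modality.

\subsection{Known inequalities}

Write $I(\rho|\nu)=\int|\nabla\log(\rho/\nu)|^2d\rho$. We use the following results.
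\begin{enumerate}
\item[F1] \cite{BCESZ} Let $\nu\propto e^{-V}$ on $\rr^k$, where $\nabla V$ is $L$-Lipschitz. Let $\gamma<1/(6L)$, let $B_t$ be a Brownian motion, and let $\rho_t$ be the law of
\begin{equation}\label{eq:lmc}
X_t=X_{l\gamma}-(t-l\gamma)\nabla V(X_{l\gamma})+\sqrt2(B_t-B_{l\gamma}),\qquad l\gamma\le t\le(l+1)\gamma .
\end{equation}
If $T$ is a multiple of $\gamma$, then $T^{-1}\int_0^TI(\rho_t|\nu)\,dt\le2\KL(\rho_0|\nu)/T+8L^2k\gamma$.
\item[F2] \cite{BL,BGL} If $\nu\propto e^{-V}$ and $\nabla^2V\succeq\mu I$ with $\mu>0$, then $\KL(\rho|\nu)\le I(\rho|\nu)/(2\mu)$ and $\Var_\nu\psi\le\int\nabla\psi^\top(\nabla^2V)^{-1}\nabla\psi\,d\nu$. Also $\log\nu(e^{\psi-\nu(\psi)})\le L^2/(2\mu)$ for $L$-Lipschitz $\psi$.
\item[F3] \cite{BL,LV,KLS} Marginals of log-concave functions are log-concave. A log-concave density on $\rr$ is bounded by the reciprocal of its standard deviation. A log-concave law $\nu$ on a convex set of diameter $\Delta$ satisfies $\Var_\nu\psi\le C\Delta^2\int|\nabla\psi|^2d\nu$.
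\item[F4] \cite{Rado} Suppose finitely many finite sets of vectors are given, and any $j$ of them together span at least $j$ dimensions, for every $j$. Then one can choose linearly independent vectors, one from each set.
\end{enumerate}

Section~\ref{sec:main} gives the exploring algorithm and the results, and compares them with earlier work. Section~\ref{sec:explore} analyzes that algorithm. Section~\ref{sec:gap} turns its output into a sampler. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} discusses limitations.

\section{Algorithms and Main Results}\label{sec:main}

\subsection{The pinned sampler}

Let $E$ be a linear subspace of $\rr^d$, and let $\xi$ denote a standard Gaussian vector in the space under discussion. Set
\[
\sigma=D^{-1},\quad\mu=D^{-2},\quad\delta=D^{-500m},\quad N=1/\delta,\quad T=ND^2/\delta,\quad\gamma=\delta/(32D^3N).
\]
On $E$ define
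\[
\varphi(x)=\E f(x+\sigma\xi),\qquad W(x)=\varphi(x)+\mu|x|^2/2 .
\]
Then $|\varphi-f|\le1$ and $|\nabla\varphi|\le1$. Gaussian integration by parts shows that $\|\nabla^2\varphi\|\le D$ and that $\nabla^2\varphi$ is $2D^2$-Lipschitz.

\begin{algorithm}[Pinned Sampler]\label{alg:pin}
Let $\mathcal H=\{(x^1,\dots,x^N)\in E^N:\sum_jx^j=0\}$ and $\bW(X)=\sum_jW(x^j)$.
\begin{enumerate}
\item Draw $X_0$ from the centered Gaussian on $\mathcal H$ with covariance $\mu^{-1}I$.
\item Run \eqref{eq:lmc} in the Euclidean space $\mathcal H$, with potential $\bW$, until time $T$.
\item Output the particle $x^1$ at an independent uniform time in $[0,T]$.
\end{enumerate}
\end{algorithm}

A \emph{defect} is a pair $(x_0,\theta)$ in $E$ with $|x_0|\le3D^2$, $|\theta|=1$ and $\theta^\top\nabla^2\varphi(x_0)\theta\le-\mu/8$. A point $x_0$ is \emph{bad} if $|x_0|\le3D^2$ and $\lambda_{\min}(\nabla^2\varphi(x_0))\le-\mu/4$. Estimating the Hessian to within $\mu/32$ gives a test that reports only defects and reports one at every bad point.

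\begin{algorithm}[Exploring a Mode]\label{alg:explore}
The input is a point $z$.
\begin{enumerate}
\item Move the origin to $z+\sigma\xi$, and set $E=\rr^d$.
\item Run Algorithm~\ref{alg:pin} independently $3/\delta$ times. Test every particle at every time that is a multiple of $\gamma$.
\item If a defect $(x_0,\theta)$ is reported, draw $x=x_0+\sigma\xi$ in $E$ and compute
\[
v=\nabla(f|_E)(x+D^{-26}\theta)-\nabla(f|_E)(x).
\]
Replace $E$ by $E\cap v^\perp$ and return to step 2. If $m-1$ such cuts have already been made, output $z$ instead.
\item If no defect is reported, run Algorithm~\ref{alg:pin} once more. Add $\sigma\xi$, with $\xi$ standard Gaussian in $\rr^d$, and output the result.
\end{enumerate}
\end{algorithm}

\begin{remark}[Function Values Suffice]\label{rem:zero}
In step 3 we use finite differences of length $D^{-100}$ in an orthonormal basis of $E$. For $\varphi$ we use
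\[
\nabla\varphi(x)=\sigma^{-1}\E[(f(x+\sigma\xi)-f(x))\xi],\qquad
\nabla^2\varphi(x)=\sigma^{-2}\E[(f(x+\sigma\xi)-f(x))(\xi\xi^\top-I)].
\]
The integrands have second moments $D^{O(1)}$. A mean square error $\tau$ in $\nabla\bW$ adds at most $\gamma\tau/4$ per step to the relative entropy between the implemented and exact runs. Hence averages of $D^{O(m)}$ evaluations suffice for each execution of step 2 or 4 to agree with the exact version, with all tests correct, except with probability $\delta$. The total cost is $D^{O(m)}$.
\end{remark}

The next theorem says that Algorithm~\ref{alg:explore} turns a barycenter into a typical point of the mode with probability $D^{-O(m)}$. It is the main new step.

\begin{theorem}\label{thm:explore}
Assume A1--A3 with $\alpha=1$. Let $A_i$ be heavy and $|z-\beta_i|\le1$. For every Borel set $\mathcal S$ with $g_i(\mathcal S)\le w_iD^{-6m}$, the output of Algorithm~\ref{alg:explore} lies outside $\mathcal S$ with probability at least $D^{-Cm}$.
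\end{theorem}

\subsection{The cost of sampling}

\begin{theorem}\label{thm:main}
Assume A1--A3. Suppose we are given $n$ points, and that the barycenter of each heavy piece is within $1/\alpha$ of one of them. There is an algorithm of expected cost
\begin{equation}\label{eq:cost}
D^{Cm}(n/\varepsilon)^C
\end{equation}
that outputs a point whose law is within $\varepsilon$ of $\pi$ in total variation, and a number $\widehat Z$ with $\PP(|\widehat Z/Z-1|>\varepsilon)\le\varepsilon$.
\end{theorem}

The points are unlabelled, and the extra ones are arbitrary. The distances between the modes do not enter the bound. The same construction gives a long-range move that preserves $\pi$ exactly.

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:main}, suppose that $m\ge2$ and all pieces are heavy. At expected cost \eqref{eq:cost} one can construct a $\pi$-reversible kernel $L$, each step of which has expected cost at most \eqref{eq:cost}. With probability at least $1-\varepsilon$ over the construction, for every $\pi$-reversible local kernel $P$ and every $s\in(0,1]$, the Small-World sampler $S=(1-s)P+sL$ satisfies
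\[
\Gap(S_c)\ge s/4 .
\]
\end{theorem}

The use of barycenters and the growth of the exponent with $m$ are explained by the next result.

\begin{theorem}\label{thm:lower}
Let $d$ be large, $\alpha=2$, $M=Cd^2$ and $\varepsilon=1/2$. Suppose an algorithm makes at most $Q$ evaluations and samples every target satisfying A1--A3 to within $1/2$ in total variation.
\begin{enumerate}
\item[(a)] If $m=2$ and the algorithm is given the maximizer of $\pi$ on each piece, then $Q\ge e^{cd}$. This holds even when the maximizers are unique.
\item[(b)] If $m$ is odd, $3\le m\le d^{1/5}$, and the algorithm is given the exact barycenter of each heavy piece, then $Q\ge\frac14d^{(m-1)/8}$.
\end{enumerate}
\end{theorem}

\subsection{Connection with earlier samplers}

Ge, Lee and Risteski \cite{GLR} prove polynomial bounds for tempering on mixtures of translates of one strongly log-concave density. They also prove an exponential query lower bound when the shapes differ; see \cite{HZ} for general non-log-concave targets. Koehler, Lee and Vuong \cite{KLV} treat general mixtures, but start from samples of $\pi$ itself. The samplers of \cite{KLR} for approximately low-rank Ising models pay exponentially in the number of non-convex directions. There these directions can be read from the interaction matrix, whereas here they are hidden.

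The closest work uses known mode locations. The Annealed Leap-Point Sampler \cite{ALPS} relies on Gaussian approximations of the modes. Lee and Santana-Gijzen \cite{LS} remove that approximation. They assume that each component keeps a share $c_{\mathrm{tilt}}$ of the mass when $\pi$ is localized around its given point, at every scale, and their bound is polynomial in $1/c_{\mathrm{tilt}}$. Theorem~\ref{thm:main} has no assumption on any intermediate distribution. It uses the convexity of the pieces instead.

Several ingredients come from elsewhere. Running a convex method until it produces a witness of non-convexity is a strategy from optimization \cite{CDHS}. Gradient jumps reveal hyperplanes in the reconstruction of neural networks \cite{MSDH}. Small Fisher information as a notion of local equilibrium comes from \cite{BCESZ}. Section~\ref{sec:gap} adapts the idea of jumping between modes through localized distributions \cite{ALPS,LS}. It combines that idea with nested sets \cite{DFK}, regenerative simulated tempering \cite{GT} and the Karp--Luby treatment of unions \cite{KL}.

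\section{Analysis of the Exploring Algorithm}\label{sec:explore}

We prove Theorem~\ref{thm:explore} from four lemmas. Lemma~\ref{lem:U} shows that the partition involves few directions. Lemma~\ref{lem:cut} treats the case in which a defect is found. Lemmas~\ref{lem:quiet} and~\ref{lem:center} treat the other case.

\subsection{Interfaces}

For $i\ne j$ choose a hyperplane $H_{ij}=H_{ji}$ separating $A_i$ from $A_j$. The intersection of the $m-1$ open half-spaces on the side of $A_i$ meets no other piece, so it is contained in $A_i$. Hence $A_i$ is the intersection of the corresponding closed half-spaces. The following is a geometric form of Tarsi's lemma on unsatisfiable formulas \cite{AL}.

\begin{lemma}\label{lem:U}
The normals of the $H_{ij}$ span a space $U$ of dimension at most $m-1$. Every translate of $U^\perp$ lies in a single piece, so $f$ is convex on it.
\end{lemma}

\begin{proof}
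For $I\subseteq\{1,\dots,m\}$, let $U_I$ be the span of the normals of all $H_{ij}$ with $i\in I$. Choose $I$ maximal with $\dim U_I<|I|$, or $I=\emptyset$ if there is no such set. Suppose that $I$ is a proper subset. For each nonempty $J$ disjoint from $I$ we have $\dim U_{I\cup J}-\dim U_I\ge|J|$. By F4 we can choose one defining inequality of each $A_j$, $j\notin I$, so that their normals are independent modulo $U_I$.

Let $x$ be interior to a piece not indexed by $I$. The affine space $x+U_I^\perp$ misses all pieces indexed by $I$. By independence, it contains a point that violates all the chosen inequalities. That point belongs to no piece, a contradiction. So $I=\{1,\dots,m\}$ and $\dim U<m$. The last assertion follows from $A_i+U^\perp=A_i$.
\end{proof}

With probability at least $1/2$, the origin chosen in step 1 satisfies
\begin{equation}\label{eq:origin}
|\beta_i|\le2,\qquad\dist(0,H_{jk})\ge D^{-3}\quad\text{for all }j\ne k .
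\end{equation}
Indeed, $\PP(\sigma|\xi|>1)\le e^{-D^2/5}$, and each hyperplane is too close with probability at most $D^{-2}$. We assume \eqref{eq:origin} for the rest of this section. A piece is \emph{present} if it meets $\{x\in E:|x|\le4D^2\}$.

\begin{lemma}\label{lem:cut}
If $(x_0,\theta)$ is a defect, then at least two pieces are present, and the cut in step 3 reduces their number with probability at least $D^{-37}$.
\end{lemma}

\begin{proof}
Put $a=D^{-26}$, and first use exact gradients, which exist almost surely. We have $|v|\le2$ and
\[
\E(\theta\cdot v)=\partial_\theta\varphi(x_0+a\theta)-\partial_\theta\varphi(x_0)\le-\mu a/16 .
\]
If $x$ and $x+a\theta$ lie in one piece, then $\theta\cdot v\ge0$. Otherwise either $\sigma|\xi|>1$, or the segment between them meets some $H_{jk}$ with $A_j$ and $A_k$ both present. So for one such pair, the slab $\Sigma=\{x\in E:\dist(x,H_{jk}\cap E)\le a\}$ satisfies $\E[1_\Sigma|v|]\ge\mu a/(16m^2)\ge aD^{-4}$. Since $\PP(x\in\Sigma)\le aD$, the Cauchy--Schwarz inequality gives
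\begin{equation}\label{eq:normal}
\E[1_\Sigma|v|^2]\ge aD^{-9}.
\end{equation}

Let $u$ be a unit normal of $H_{jk}\cap E$ in $E$, and let $v_\perp$ be the part of $v$ orthogonal to $u$. For a unit vector $\theta'\perp u$ in $E$, consider
\[
\psi(t)=f(x+a\theta+t\theta')-f(x+t\theta').
\]
Every line is covered by at most $m$ intervals on which $f$ is convex. Hence $|\psi|\le a$, $|\psi'|\le2$, and $\psi'$ has total variation at most $8m$. Integration by parts gives $\int_\rr(\psi')^2\le12ma$. The slab is invariant along $\theta'$, and the conditional density of $x$ on each such line is at most $D$. Summing over an orthonormal basis of $u^\perp$ in $E$,
\begin{equation}\label{eq:tangent}
\E[1_\Sigma|v_\perp|^2]\le d\cdot aD\cdot12maD\le a^2D^4 .
\end{equation}
By \eqref{eq:normal} and \eqref{eq:tangent},
\[
\E\big[1_\Sigma\big(|v|^2-D^{12}|v_\perp|^2-D^{-11}\big)\big]\ge aD^{-9}/2 .
\]
So with probability at least $D^{-36}$ we have both $|v|^2>D^{-11}$ and $|v_\perp|<D^{-6}|v|$.

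On any line, the difference quotient of $f$ of length $D^{-100}$ is within $4mD^{-100}$ of the derivative in $L^1$. The computed vector $\hat v$ therefore satisfies $\E|\hat v-v|\le D^{-97}$, and $\PP(|\hat v-v|>D^{-12})\le D^{-85}$. Thus with probability at least $D^{-37}$, $\hat v\neq0$ and $|\hat v_\perp|\le3D^{-6}|\hat v|$. In that event every $x'\in E\cap\hat v^\perp$ with $|x'|\le4D^2$ has $|u\cdot x'|\le16D^{-4}<D^{-3}$. By \eqref{eq:origin}, all these points lie strictly on one side of $H_{jk}$. So $A_j$ or $A_k$ is no longer present.
\end{proof}

\subsection{The pinned sampler without defects}

Call $E$ \emph{quiet} if, in an exact run of Algorithm~\ref{alg:pin}, the probability that some particle is at a bad point at some multiple of $\gamma$ is at most $\delta$.

\begin{lemma}\label{lem:quiet}
Let $E$ be quiet. For at least half of the times $t\in[0,T]$, the law $\rho$ of $x^1_t$ has the following properties.
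\begin{enumerate}
\item[(i)] Its mean is zero, and $\int|x|^2d\rho\le10D^4$.
\item[(ii)] $\rho\{\lambda_{\min}(\nabla^2\varphi)<-\mu/2\}\le3\delta$.
\item[(iii)] $\Var_\rho\psi\le16D^2\int|\nabla\psi|^2d\rho+D^{11}\delta$ for every Lipschitz $\psi$ with $|\psi|\le1$.
\item[(iv)] For some $y\in E$ with $|y|\le1$, the law $\nu\propto e^{-W(x)+y\cdot x}$ satisfies $I(\rho|\nu)\le D^{13}\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The particles are exchangeable and sum to zero, so each has mean zero. The drift of $x^j$ is $-\mu x^j$ plus a vector of norm at most $2$. Solving this linear recursion writes $x^j_t$ as the sum of a vector of norm at most $2D^2$ and a centered Gaussian of covariance at most $2D^2I$. This proves (i), and shows that $\PP(|x_t^j|>3D^2)\le e^{-D^2/9}$.

Fix $t$. Then $X_t=\Xi(\zeta)$, where $\Xi$ is smooth and the standard Gaussian vector $\zeta$ lists the normalized initial point and increments. Let $G$ be the set of $\zeta$ for which $\lambda_{\min}(\nabla^2\varphi)>-\mu/4$ at all particles at all grid times up to $t$. Quietness and a union bound over $D^{O(m)}$ positions give $\PP(G^c)\le2\delta$.

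Put $r_0=D^{-4}/8$. Within distance $r_0$ of a grid iterate of $\zeta\in G$, each particle has $\nabla^2\varphi\succeq-\frac\mu2I$, so $\frac\mu2I\preceq\nabla^2\bW\preceq2DI$. The mean square displacement of $x^1$ in the last, incomplete step is at most $\delta^2$. Markov's inequality now gives (ii).

On these balls of radius $r_0$, a gradient step of length $\gamma'\le\gamma$ contracts distances by the factor $1-\gamma'\mu/2$. Note that
\[
(1-\gamma'\mu/2)^2\,\frac4\mu+2\gamma'\le\frac4\mu .
\]
By induction and the Cauchy--Schwarz inequality, if $\zeta\in G$ and $|\zeta'-\zeta|<r_1:=r_0/(2D)$, then corresponding iterates differ by at most $2D|\zeta'-\zeta|<r_0$. The linearized recursion likewise gives $\|\nabla\Xi(\zeta')\|\le2D$. Let $\chi=(1-\dist(\cdot,G)/r_1)_+$. For Lipschitz $\psi:\mathcal H\to[-1,1]$, the Gaussian Poincar\'e inequality gives
\begin{align}
\Var\psi(X_t)&\le2\Var(\chi\cdot\psi\circ\Xi)+2\PP(G^c)\notag\\
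&\le16D^2\,\E|\nabla\psi(X_t)|^2+(4r_1^{-2}+2)\PP(G^c)\notag\\
&\le16D^2\,\E|\nabla\psi(X_t)|^2+D^{11}\delta.\label{eq:weak}
\end{align}
This contains (iii).

The function $\sum_j\varphi(x^j)$ is $\sqrt N$-Lipschitz. By F2, the law of $X_0$ has relative entropy at most $ND^2/2$ with respect to the law proportional to $e^{-\bW}$. By F1, for at least half of the times $t$, the density $\varrho$ of $X_t$ satisfies $\E|\nabla\log\varrho+\nabla\bW|^2\le4\delta$. Fix such a time.

For $\theta\in E$ put $\bar\theta=(\theta,-\frac\theta{N-1},\dots,-\frac\theta{N-1})\in\mathcal H$, so that $|\bar\theta|^2\le2|\theta|^2$. Integration by parts against functions of $x^1$ gives $\partial_\theta\log\rho(x^1)=\E[\partial_{\bar\theta}\log\varrho\mid x^1]$. Also $\partial_{\bar\theta}\bW=\theta\cdot(\nabla W(x^1)-Y)$, where
\[
Y=Y'-\frac{\mu x^1}{N-1},\qquad Y'=\frac1{N-1}\sum_{j\ge2}\nabla\varphi(x^j).
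\]
Let $y=\E Y'$. Each coordinate of $Y'$ is bounded by $1$ and is $D/\sqrt{N-1}$-Lipschitz. By \eqref{eq:weak} and (i), $\E|Y-y|^2\le D^{12}\delta$. Conditional Jensen then gives $I(\rho|\nu)\le16\delta+2D^{12}\delta$, which proves (iv).
\end{proof}

A law of mean zero can avoid its mean, for instance by forming a ring. The next lemma rules this out in the directions that matter. Let $V\subseteq E$ be spanned by $y$ and the projection of $U$ onto $E$, so that $\dim V\le m$. Write points of $E$ as $p+x'$ with $p\in V$ and $x'\perp V$. Let $q$ be the marginal of $\rho$ on $V$, and let $\rho_p,\nu_p$ be the conditional laws of $x'$. Put $\Lambda=D^{16m}$.

\begin{lemma}\label{lem:center}
Under (i)--(iv), $\ \int\|\rho_p-\nu_p\|_1\,q(dp)\le\Lambda^{-13}/2$ and $q\{|p|\le1\}\ge\Lambda^{-5}$.
\end{lemma}

\begin{proof}
\emph{Reduction to $V$.} By Lemma~\ref{lem:U}, $\varphi$ is convex in $x'$, so the Hessian of $W$ in $x'$ is at least $\mu I$. By F2 and (iv), $\int\KL(\rho_p|\nu_p)\,q(dp)\le D^{15}\delta/2$. Pinsker's inequality gives the first claim. The second is trivial if $V=\{0\}$, so assume otherwise.

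Let $e^{-\Phi}$ be proportional to the marginal of $\nu$ on $V$. Then $\nabla\Phi(p)=\nu_p(\nabla_p\varphi)+\mu p-y$, and in particular $|\nabla\Phi(p)-\mu p|\le2$. Since $\nabla q=q\,\rho_p(\nabla_p\log\rho)$,
\begin{equation}\label{eq:score}
\int_V|\nabla q+q\nabla\Phi|\le I(\rho|\nu)^{1/2}+\int\|\rho_p-\nu_p\|_1\,q(dp)\le\Lambda^{-13}.
\end{equation}
Define
\[
b(x)=\min\Big\{1,\ \frac4\mu\Big(-\lambda_{\min}(\nabla^2\varphi(x))-\frac\mu2\Big)_+\Big\},\qquad\bar b(p)=\int b(p+x')\,\nu_p(dx').
\]
The function $b$ is $8D^4$-Lipschitz, and differentiating under the integral shows that $\bar b$ is $9D^4$-Lipschitz. By (ii) and the first claim, $q(\bar b)\le\Lambda^{-13}$. The variance inequality in F2 gives
\[
\nabla^2\Phi=\nu_p(W_{pp})-\operatorname{Cov}_{\nu_p}(W_p)\succeq\nu_p\big(W_{pp}-W_{px'}W_{x'x'}^{-1}W_{x'p}\big).
\]
The matrix on the right is at least $\frac\mu4I$ where $b<1$, and at least $-2D^4I$ everywhere. Hence
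\begin{equation}\label{eq:convex}
\nabla^2\Phi(p)\succeq0\quad\text{whenever}\quad\bar b(p)\le D^{-7}.
\end{equation}

\emph{Comparison on one well.} Tile $V$ by cubes of side $\ell=D^{-12}$. At most $\Lambda$ of them meet the ball of radius $D^3$, on which $|\nabla\Phi|\le2D$. By (i), some cube $Q_*$ with $q(Q_*)\ge1/(2\Lambda)$ contains a point $p_*$ with $|p_*|\le5D^2$. Normalize $\Phi(p_*)=0$. Let $H=10\log\Lambda$, and let $\Omega$ be the connected component of $\{\Phi<H\}$ containing $p_*$. The bound $|\nabla\Phi-\mu p|\le2$ confines $\Omega$ to the ball of radius $D^3/2$. So $\Phi$ oscillates by less than $1/100$ on each cube meeting $\Omega$.

Put $a_Q=\int_Qqe^\Phi$, so that $a:=a_{Q_*}\in[1/(3\Lambda),2]$. For cubes sharing a face,
\[
|a_Q-a_{Q'}|\le\ell\int_{Q\cup Q'}e^\Phi|\nabla q+q\nabla\Phi| .
\]
Since $\Omega$ is open and connected, each cube meeting it is joined to $Q_*$ by a simple path of such cubes. Summing along the path and using \eqref{eq:score} gives $|a_Q-a|\le2\ell e^{H+1}\Lambda^{-13}\le\Lambda^{-3}$. Therefore
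\begin{equation}\label{eq:cubes}
\tfrac12ae^{-\Phi(p)}\le q(Q)\le2ae^{-\Phi(p)}\qquad\text{for }p\in Q\cap\Omega .
\end{equation}
In particular $q(Q)\ge\Lambda^{-11}/6$. So $\bar b\le6\Lambda^{-2}$ somewhere in $Q$, and $\bar b\le D^{-7}$ throughout $Q$. By \eqref{eq:convex}, $\Phi$ is convex on every segment contained in $\Omega$.

\emph{The well is convex.} This is the classical Tietze--Nakajima argument. Suppose that $[p_0,p_1]$ and $[p_1,p_2]$ lie in $\Omega$. The set of $p\in[p_1,p_2]$ with $[p_0,p]\subset\Omega$ is nonempty and relatively open. It is also closed, because $\Phi\le\max_j\Phi(p_j)<H$ on all these segments. Hence $[p_0,p_2]\subset\Omega$. Any two points of $\Omega$ are joined by a polygonal path, so $\Omega$ is convex.

\emph{The well carries almost all the mass.} Apply (iii) to the function $\psi(p)$ equal to $\min(1,H-\Phi)$ on $\Omega$ and to $0$ elsewhere. Its gradient is at most $2D$. By \eqref{eq:cubes}, the gradient is supported on a set of mass at most $11\Lambda^{-9}$. Thus $\Var_q\psi\le\Lambda^{-8}$. On the other hand $\Var_q\psi\ge q(Q_*)q(\Omega^c)$, so $q(\Omega^c)\le2\Lambda^{-7}$.

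Let $\bar p\in\Omega$ be the mean of $q$ conditioned on $\Omega$. By (i) and the Cauchy--Schwarz inequality, $|\bar p|\le1/2$. By \eqref{eq:cubes}, the part of $\Omega$ where $\Phi>3\log\Lambda$ has mass at most $4\Lambda^{-2}$. Jensen's inequality gives
\[
\Phi(\bar p)\le3\log\Lambda+8H\Lambda^{-2}\le3\log\Lambda+1 .
\]
By \eqref{eq:cubes}, a cube containing $\bar p$ has mass at least $\Lambda^{-5}$. This cube lies in the unit ball.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explore}}

We first show that if $E$ is quiet and has codimension at most $m-1$, then step 4 outputs a point outside $\mathcal S$ with probability at least $\Lambda^{-6}$. Fix a time as in Lemma~\ref{lem:quiet}. The space $V'=V\oplus E^\perp$ contains $U$ and has dimension at most $2m$. Let $\Pi$ be the projection onto $V'$. The function
\[
\Gamma(p')=\int_{V'^\perp}\pi_i(p'+x')\,e^{-\mu|x'|^2/2}\,dx'
\]
is log-concave on $V'$ by F3. Let $X\sim\pi_i$, so that $\E|X|^2\le D^2$. The differential entropy of $\Pi X$ is at most $2m\log(5D)$, by comparison with a Gaussian. Two applications of Jensen's inequality give
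\[
\log\Gamma(\Pi\beta_i)\ge\E\log\Gamma(\Pi X)\ge-2m\log(5D)-\tfrac\mu2\E|X|^2\ge-3m\log D .
\]
This is the only place where we use that $\beta_i$ is the mean of $\pi_i$.

The affine space $\beta_i+V'^\perp$ lies in $A_i$, where $F=w_iZ\pi_i$. Since $y\in V$, we have $\nu_p(x')\propto e^{-\varphi(p+x')-\mu|x'|^2/2}$. For $|p|\le1$, the Lipschitz bound and $|\beta_i|\le2$ therefore give
\[
\nu_p(x')\le CD^{3m}\,\pi(p+x')/w_i .
\]
Draw $x'\sim\nu_p$ and consider $p+x'+\sigma\xi$. The $V'$-component of the noise has density at most $D^{2m}$. The other component changes the preceding bound by at most the factor $\E e^{\sigma|\xi|}\le C$. Points $x$ with $|\Pi x-p|\le1$ are within distance $4$ of $A_i$. At these points, by \eqref{eq:g}, the resulting density is at most $CD^{5m}g_i/w_i$. Thus
\[
\PP(p+x'+\sigma\xi\in\mathcal S)\le C/D+\PP(\sigma|\xi|>1)\le1/2 .
\]
By Lemmas~\ref{lem:quiet} and~\ref{lem:center} and Remark~\ref{rem:zero}, step 4 succeeds with probability at least $\frac12(\frac12\Lambda^{-5}-\Lambda^{-13})-\delta\ge\Lambda^{-6}$.

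Now consider any visit to step 2. If a true defect is reported with probability at least $1/3$, then by Lemma~\ref{lem:cut} a piece is removed with probability at least $D^{-37}/3$. Otherwise $E$ is quiet, since the $3/\delta$ runs on a space that is not quiet meet a bad point with probability at least $1-e^{-3}$. In this second case step 4 is reached with probability at least $1/2$. When only one piece is present there are no defects. By induction on the number of pieces present, and including the probability of \eqref{eq:origin}, the success probability is at least $\frac14(D^{-37}/3)^{m-1}\Lambda^{-6}$. \qed

\section{Weights and Spectral Gaps}\label{sec:gap}

We now prove Theorems~\ref{thm:main} and~\ref{thm:gap}. Algorithm~\ref{alg:explore} gives no information about the weights $w_i$, and we cannot tell which of its outputs are typical. The construction below needs neither.

\subsection{Towers}

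Run Algorithm~\ref{alg:explore} $n_1=\lceil D^{Cm}\log(4m/\varepsilon)\rceil$ times from each given point $z$, with $C$ from Theorem~\ref{thm:explore}. Let $1/\eta=\lceil(nD^m/\varepsilon)^{C'}\rceil$ and $K=d\lceil\log_2(2\sqrt d/\eta)\rceil$. For a large constant $C'$,
\begin{equation}\label{eq:eta}
nn_1,\quad4(K+1),\quad D^{6m}/w,\quad(D/w)^3\quad\text{are all at most }\eta^{-1/2}.
\end{equation}

For each output $\hat x$ from $z$ we build a \emph{tower} of boxes. Let $B_0=z+[-1/\eta,1/\eta)^d$, and discard $\hat x$ if it is not in $B_0$. Obtain $B_{l+1}$ by bisecting $B_l$, taking the coordinates cyclically, and keeping the half that contains $\hat x$. Then $B_K$ has diameter at most $1$.

Given $k$ and positive weights $c_k,\dots,c_K$, let $\nu$ be the measure on pairs $(l,x)$, $k\le l\le K$, with densities $\nu_l=c_lF1_{B_l}$. Let $P$ be the following $\nu$-reversible Metropolis kernel. With probability $1/2$ it proposes $x+\xi/\sqrt d$, reflected into $B_l$ at the faces. With probability $1/4$ each it proposes $(l\pm1,x)$.

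We always take $c_K=1/(F(\hat x)\vol B_K)$. Put $\omega(l,x)=1_{\{l=K\}}\min(1,F(\hat x)/F(x))$. The sub-probability measure $\omega\nu$ can be simulated: draw $x$ uniformly in $B_K$ and keep it with probability $\min(1,F(x)/F(\hat x))$. Let $\lambda=\eta^{15}$, and define two procedures, each of expected length at most $1/\lambda$.
\begin{itemize}
\item A \emph{return} from a given state repeats the following. Succeed with probability $\omega$; if not, fail with probability $\lambda$; if not, move by $P$.\item A \emph{launch} starts from $\omega\nu$, failing with the missing probability, and repeats the following. Output the state with probability $\lambda$; if not, move by $P$ and then fail with probability $\omega$.
\end{itemize}
With $\kappa=(1-\lambda)(1-\omega)$, a return succeeds with probability $r=\sum_{j\ge0}(\kappa P)^j\omega$. By reversibility, the $j$th state of a launch has density $(\kappa P)^j\omega$ with respect to $\nu$. So
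\begin{equation}\label{eq:launch}
\text{the output of a launch has the sub-probability law }\lambda r\nu .
\end{equation}

\begin{algorithm}[Learning the Weights]\label{alg:weights}
Let $J=\eta^{-2}$. For $k=K,K-1,\dots,1$:
\begin{enumerate}
\item Launch on levels $k,\dots,K$ until $J$ outputs have level $k$. Let $\tau$ be the number of launches. Discard the tower if $\tau$ exceeds $\eta^{-21}$.
\item Set $c_{k-1}=\lambda c_k\tau/J$.
\end{enumerate}
\end{algorithm}

For a surviving tower $j$, let $c^{(j)}$ be its weight $c_0$. Let $r_j(x)$ be its return probability from $(0,x)$ using all levels, with $r_j=0$ outside $B_0$. Define
\[
h=1-\prod_j(1-r_j).
\]

\begin{lemma}\label{lem:cover}
With probability at least $1-\varepsilon/4-\eta$, every surviving tower has $c^{(j)}\ge1/(2Z)$, and $\int_{A_i}(1-h)\,d\pi\le2\eta$ for every heavy piece.
\end{lemma}

\begin{proof}
Fix a heavy piece and a given point $z$ within $1$ of $\beta_i$, and write $g=g_i$. By \eqref{eq:g}, $g$ gives mass at least $w/2$ to the ball of radius $D$ about $z$. By F3 each coordinate has standard deviation at most $4D/w$. Chebyshev's inequality then locates the mean, and gives $\int|x-z|^2g\le(D/w)^3$. Hence $g(B_0^c)\le\eta$.

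Call $\hat x\in B_0$ \emph{typical} if its tower satisfies
\begin{equation}\label{eq:typical}
g(B_{l+1})\ge\eta\,g(B_l)\quad(l<K),\qquad g(B_l)\ge\eta\,\pi(B_l)\quad(l\le K).
\end{equation}
Summing over the boxes of each generation, the set of points that are not typical has $g$-mass at most $(3K+2)\eta\le wD^{-6m}$. By Theorem~\ref{thm:explore}, every heavy piece has a typical output, except with probability $\varepsilon/4$.

At stage $k$, a launch ends at level $k$ with probability $\lambda c_kY_k$, where $Y_k=\int_{B_k}r(k,x)F(x)\,dx$. If $Y_k=0$ the tower is discarded. Otherwise, by Chebyshev's inequality, the uncapped $\tau$ is within a factor $2$ of its mean except with probability $4/J$. By \eqref{eq:eta} this holds at all stages of all towers except with probability $\eta$. Every completed stage then gives
\begin{equation}\label{eq:c}
1/(2Y_k)\le c_{k-1}\le2/Y_k .
\end{equation}
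Since $Y_1\le Z$, the first claim follows.

For a typical tower we prove by downward induction that
\begin{equation}\label{eq:inv}
\eta/3\le c_lZg(B_l)\le4\eta^{-2}.
\end{equation}
For $l=K$ this follows from $e^{-1}\le c_KZ\pi(B_K)\le e$, from $\pi\ge\eta g$, and from \eqref{eq:typical}. Suppose it holds for all $l\ge k$. Let $g^l$ be $g$ conditioned on $B_l$. Then $\nu_l\ge\eta^3g^l$ and $\omega\nu_K\ge e^{-2}g^K$, and the total mass of $\nu$ is at most $4(K+1)\eta^{-3}$.

The function $\psi=1-r$ satisfies $\psi=(1-\omega)(\lambda+(1-\lambda)P\psi)$. Hence $(1+\omega)\psi^2\le\lambda\psi+(1-\lambda)\psi P\psi$. Integrating,
\begin{equation}\label{eq:energy}
\mathcal Q:=\langle\psi,(I-P)\psi\rangle_\nu+\int\omega\psi^2d\nu\le2\lambda\,\nu(1)\le\eta^{11}.
\end{equation}

Write $\psi_l=\psi(l,\cdot)$, and extend $\psi_l$ from $B_l$ to $\rr^d$ by reflection. Put
\[
\bar\psi(x)=\E\psi_l(x+\xi/\sqrt{d+1}),\qquad\Delta(x)=\E\big(\psi_l(x+\xi/\sqrt{d+1})-\psi_l(x)\big)^2 .
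\]
Then $(\psi_l-\bar\psi)^2\le\Delta$ and $|\nabla\bar\psi|^2\le(d+1)\Delta$. By F3, $\Var_{g^l}\psi_l\le Cd^2\eta^{-2}g^l(\Delta)$. At any $v$, the density of $\xi/\sqrt{d+1}$ is at most $e^{1-|v|}$ times that of $\xi/\sqrt d$, and a proposed increment $v$ is accepted with probability at least $e^{-|v|}$. So $g^l(\Delta)\le4e\eta^{-3}\mathcal Q$. The level moves and the term with $\omega$ are bounded directly by $\mathcal Q$. By \eqref{eq:energy}, each of
\[
\Var_{g^l}\psi_l,\qquad\int(\psi_l-\psi_{l+1})^2\min(g^l,g^{l+1}),\qquad g^K(\psi_K^2)
\]
is therefore at most $\eta^{-7}\mathcal Q\le\eta^4$.

By \eqref{eq:typical}, $\min(g^l,g^{l+1})$ has mass at least $\eta$. The triangle inequality in $L^2$ of this measure gives $|g^l(\psi_l)-g^{l+1}(\psi_{l+1})|\le3\eta^{3/2}$. Summing over the levels,
\begin{equation}\label{eq:return}
g^k(1-r(k,\cdot))\le3(K+1)\eta^{3/2}\le\eta .
\end{equation}
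Consequently $\eta Zg(B_k)/2\le Y_k\le Zg(B_k)/\eta$ and $\lambda c_kY_k\ge\eta^{18}/2$. The last inequality shows that the tower is not discarded. The bounds on $Y_k$, with \eqref{eq:c} and \eqref{eq:typical}, give \eqref{eq:inv} for $l=k-1$.

Finally, \eqref{eq:return} at $k=0$ and $g(B_0^c)\le\eta$ give $g(1-h)\le2\eta$. On $A_i$ we have $\pi\le g$, which proves the second claim.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:gap}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n'$ towers survive, and put $c_*=\min_jc^{(j)}$. (If none survives, all attempts below fail.) An \emph{attempt} launches a uniformly chosen tower $j$. If the output is $(0,x)$, it keeps $x$ with probability $c_*/c^{(j)}$. It then runs a return from $x$ on each of the towers $1,\dots,j-1$, and outputs $x$ if all of them fail. By \eqref{eq:launch} the output has the sub-probability density
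\[
\frac{\lambda c_*}{n'}\,F\sum_jr_j\prod_{j'<j}(1-r_{j'})=\frac{\lambda c_*}{n'}\,hF .
\]
So a successful attempt has law $\pi_h=h\pi/\pi(h)$.

On the event of Lemma~\ref{lem:cover}, $\pi(1-h)\le mw+2m\eta\le\varepsilon/3$. Hence $\pi_h$ is within $\varepsilon/3$ of $\pi$, and an attempt succeeds with probability $\lambda c_*Z\pi(h)/n'\ge\eta^{16}$. Output the first success in $\eta^{-17}$ attempts, or an arbitrary point if there is none. The total error is at most $\varepsilon/4+\eta+\varepsilon/3+e^{-1/\eta}\le\varepsilon$.

Let $\widehat Z$ be $n'/(\lambda c_*)$ times the success frequency in $\eta^{-19}$ attempts. On the same event, by Chebyshev's inequality, it is within a factor $1\pm\eta$ of $Z\pi(h)$ except with probability $\eta$. The expected cost of all the steps is $\eta^{-O(1)}$, which has the form \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
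From $x$, run a return on every tower. If at least one succeeds, make $\eta^{-17}$ attempts and move to the first output. In all other cases stay at $x$. This is the kernel
\[
L(x,dx')=\vartheta h(x)\,\pi_h(dx')+(1-\vartheta h(x))\,\delta_x(dx'),
\]
where the probability $\vartheta$ of obtaining an output does not depend on $x$. It is $\pi$-reversible for every outcome of the construction.

On the event of Lemma~\ref{lem:cover}, $\vartheta$ and all $\pi_i(h)$ exceed $0.9$. For $i\ne j$,
\[
S_c(i,j)\ge\tfrac s2\,\vartheta\,\pi_i(h)\,\pi_j(h)\,w_j\ge\tfrac s4\,w_j .
\]
The same bound holds for $i=j$, because $S_c(i,i)\ge1/2$. So $S_c$ is a mixture that gives weight $s/4$ to a draw from its stationary law $(w_j)$. Hence $\Gap(S_c)\ge s/4$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} use the standard method of hiding mass in a random direction, as in \cite{GLR}. Suppose a random potential $f$ equals a fixed $f_0$ outside a set $\mathcal R$, and that the points given to the algorithm are not random. Suppose also that $\PP(x\in\mathcal R)\le\kappa$ for every $x$, and that always $\pi(\mathcal R)\ge1-\kappa'$.

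Run the algorithm on $f_0$, stopping it after $Q$ evaluations. With probability at least $1-(Q+1)\kappa$, its queries and output avoid $\mathcal R$, and then it behaves identically on $f$. So for some $f$ its total variation error is at least
\begin{equation}\label{eq:hide}
1-\kappa'-(Q+1)\kappa .
\end{equation}
Let $R=d^2$, and let $b_d$ be the volume of the unit ball. Both potentials below are $2$-Lipschitz and nonnegative, and are at least $|x|-2R$. Each of their heavy pieces contains a set of volume at least $b_d$ on which $f\le2$. This gives A3 with $M=Cd^2$.

\subsection{Known maximizers}

Let $\chi:\rr\to[0,1]$ be smooth, equal to $1$ on $[-3/4,3/4]$, and zero outside $(-1,1)$. Let $\Psi(x)=|x|^2/(2R)$ for $|x|\le R$, and $\Psi(x)=|x|-R/2$ otherwise. Fix a unit vector $v$ and a small constant $a>0$. Let $u'$ be a uniform unit vector orthogonal to $v$, and put $u=\frac a2v+(1-a^2/4)^{1/2}u'$ and $z=Rv/2$. Define
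\begin{gather*}
\psi(x)=a\,(u\cdot x-aR/4)_+\,\chi(|x|/R)\,\chi(4v\cdot x/R),\\
f(x)=(\Psi(x)-\psi(x)-R/8)_++|x-z|/R .
\end{gather*}
Let $f_0$ be the same function with $\psi=0$, and let $\mathcal R=\{\psi>0\}$.

The pieces are the two sides of the hyperplane $u\cdot x=aR/4$. On each side $|\nabla\psi|\le Ca$ and $\|\nabla^2\psi\|\le Ca/R$, and $\psi$ vanishes outside the ball of radius $R$. So $f$ is convex on each side if $a$ is small. The point $z$ lies on the hyperplane and is the only zero of $f$. It is therefore the unique maximizer of $\pi$ on each piece.

If $x\in\mathcal R$, then $|x|\le R$ and $u'\cdot x\ge aR/8$. Concentration on the sphere gives $\kappa\le e^{-a^2(d-1)/128}$.

Integration in polar coordinates gives $\int e^{-f_0}\le2b_d(R/2)^d$. Now consider the points whose projection on the plane of $u$ and $v$ is within $1$ of $aRu$, and whose orthogonal part has squared norm at most $(1+a^2)R^2/4$. There both cutoffs equal $1$, and
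\[
\Psi-\psi-R/8\le\big(\tfrac12+\tfrac18-\tfrac34\big)a^2R+O(1)<0 .
\]
So $f\le2$ on a set of volume at least $b_{d-2}(R/2)^{d-2}(1+a^2)^{(d-2)/2}$. Hence $\kappa'\le e^{-cd}$, and \eqref{eq:hide} proves part (a). \qed

\subsection{Known barycenters}

Write $m=2k+1$ and let $a=8kd\log d$. For a uniformly random orthonormal family $u_1,\dots,u_k$, put
\[
\psi(x)=\max_j|u_j\cdot x|,\qquad f(x)=\big(|x|-R-(a-\psi(x))_+\big)_+,\qquad f_0(x)=(|x|-R)_+ .
\]
The pieces are the cylinder $\{\psi\le a\}$ and the $2k$ convex sets $\{\pm u_j\cdot x=\psi(x)\ge a\}$. The function $f$ is convex on each of them, and equals $f_0$ outside $\mathcal R=\{|x|>R,\ \psi<a\}$.

The joint density of $k$ coordinates of a uniform unit vector is at most $d^{k/2}$. Hence
\[
\kappa\le(2a\sqrt d/R)^k\le d^{-k/4}.
\]
We have $\int e^{-f_0}\le2b_dR^d$. On the other hand, $f=0$ on $\{|x|\le R+a/2,\ \psi\le a/2\}$. This set contains the ball of radius $R+a/2$ after the $k$ coordinates $u_j\cdot x$ have been shrunk by the factor $1/d$. Its volume is therefore at least
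\[
d^{-k}\big(1+a/(2R)\big)^d\,b_dR^d\ge d^k\,b_dR^d .
\]
Thus $\kappa'\le2d^{-k}$. In particular the cylinder is the only heavy piece, and its barycenter is $0$ by symmetry. Now \eqref{eq:hide} proves part (b). \qed

\section{Discussion}\label{sec:disc}

For log-Lipschitz targets with a fixed number of convex pieces, the second task of STEEP can be done in polynomial time from the barycenters of the modes. The number of pieces takes the place of the dimension in the exponent. By Theorem~\ref{thm:lower}(a), no exploring method can supply the barycenters in polynomial time for all such targets. They must come from further structure. For example, the center of a symmetric mode serves when the interfaces cut off sufficiently little of its mass.

The constants in our exponents are very large, and we do not propose the algorithm for practical use as it stands. The proof needs flat interfaces and continuity across them. It does not cover the jumps allowed in \cite{GS}, or sums of overlapping log-concave components. Finally, the example for Theorem~\ref{thm:lower}(b) has light pieces whose barycenters are not revealed. We do not know whether the exponent must grow with $m$ when every barycenter is given.

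\end{document}
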